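# Dimension Reduction Creates Additive Compositionality under Local Composition Laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that word embeddings can be additive even when the co-occurrence data behind them are not. We work in a latent vector model with independent contexts, where the frequency of a phrase in a context is an arbitrary noisy function of its words' affinities to that context. Assume Gaussian contexts, a moment condition and a nondegeneracy condition. Then truncated SVD to dimension $d$ turns phrase vectors into weighted sums of word vectors. The mean squared error is controlled by a sampling term and a quantity $q(d)$ that does not depend on the composition law. For every arrangement of the latent word vectors, $q(d)$ is the exact order of the worst-case error with many contexts, once $d$ is a large enough multiple of the latent dimension $r$. For $d\ge r$, the upper bound extends to all strongly convex losses, and in a weaker form to skip-gram with bounded scores. In a second model, with mutually independent phrases and many contexts, context overlap alone makes SVD vectors nearly additive in direction.

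## 1. Introduction

Adding word vectors is the simplest way to represent a phrase, and it works well for embeddings trained in quite different ways [12], [13], [16]. This is puzzling, because the statistics of phrases have no evident reason to be additive. The contexts of "*red wine*" might be those that suit both words, those that suit either word, or those of "*wine*" filtered by "*red*". None of these rules needs to be a sum on the logarithmic scale.

Existing explanations locate additivity in the data, before any embedding is trained. Tian, Okazaki and Inui [18], [19] use the overlap between the contexts of neighboring words, together with a generalized Zipf's law, to bound the error of averaging logarithmic co-occurrence vectors. Their bound is informative for strong collocations. For a phrase that accounts for few occurrences of its words, it exceeds the norm of the phrase vector. Other analyses assume a log-linear or multiplicative model [2], [9], [10], or express the error through dependence terms that have to be small [1], [14]. In these accounts, dimension reduction inherits additivity. However, the experiments in [18, Section 4.2] indicate that the singular value decomposition (SVD) *strengthens* it, an effect which the theory given there does not explain.

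In this paper, we show that dimension reduction can be the whole cause of additive compositionality. Each word $s$ has a latent vector $x_s\in\mathbb R^r$, each context has a random latent vector $y$, and we call $\langle x_s,y\rangle$ their *affinity*. A phrase follows a *local composition law* if its frequency in a context depends on $y$ only through the affinities of its words. Products, minima, maxima and gates are all allowed. The law may be noisy, may depend on word order, and may change from phrase to phrase.

Our main result (Section 2) bounds the error of additive composition by a multiple of $q(d)+\sqrt{d/n}$, where $n$ is the effective number of contexts. The quantity $q(d)$ measures how much of the *quadratic* structure of the phrases fits into $d$ dimensions. In detail:

(A) Suppose that contexts are independent and Gaussian, and that targets without a common word have independent noise. Under moment and nondegeneracy conditions, the bound holds for every local law: **(A1)** for SVD in any dimension, and for near-minimizers of any strongly convex loss when $d\ge r$; **(A2)** in a weaker, mean absolute form for skip-gram with negative sampling (SGNS), when $d\ge r$ and the scores are bounded in mean square. For smooth laws and $d\ge r$, a Poincaré inequality can replace Gaussianity (Section 2).

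(B) For every arrangement of word vectors and every list of phrases, the term $q(d)$ is sharp for SVD, up to constants, once $d$ is a large enough multiple of $r$. For uniformly random word vectors, $q(d)$ vanishes exactly when $d=o(r^2)$ and the $d$ heaviest words carry vanishing weight (Section 3).

(C) With Gaussian contexts, the generalized Zipf's law supplies the moment condition for logarithmic vectors, and it limits the weights of the sum (Section 4.1).

(D) In a symmetric setting, context overlap fixes the weights for the limiting SGNS loss, whatever the law. They range from the sum of [12] to the average of [18] (Section 4.2).

(E) Suppose instead that phrases are mutually independent, each word occurs in $D$ of them, and two words share at most one. With many contexts, SVD raises the mean squared cosine between a bigram and the sum of its words from at most $2/D$ to at least $D/(D+1)$ (Section 4.3).

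Several ingredients are known. Regression on Gaussian inputs treats an unknown nonlinearity as noise [5], [11], [17]. Kernel matrices of high-dimensional random data are approximately linear [6], and the scales $r$ and $r^2$ appear for data on the sphere in [8]. Lemma 8 below is a form of a majorization theorem in [3], [15], and the iterated Poincaré inequality is used as in [4]. Our contribution is the reduction of all local laws to quadratic ones, with no distributional assumption on the word vectors, together with the matching lower bound and the consequences for composition.

## 2. Additive Compositionality

Let $V$ be a finite set of words and $\Phi$ a finite set of phrases $p=s_1\cdots s_\ell$, each made of $\ell\ge2$ distinct words. Every word occurs in some phrase. A *target* is an element of $T:=V\cup\Phi$. Phrases have positive weights $\mu_p$ that sum to one. Words have weights $\mu_s:=\frac1\ell\sum_{p\ni s}\mu_p$, which also sum to one.

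Contexts $c\in C$ have positive weights $\nu_c$ that sum to one. We put $n:=1/\sum_c\nu_c^2$, so $n=|C|$ for uniform weights. The datum $X_{tc}$ is the co-occurrence frequency of $t$ and $c$, possibly divided by known factors. Rows of $T\times C$ matrices are vectors in $\mathbb R^C$, with the $\nu$-weighted inner product. The logarithmic context vector $\mathbf w_t$ is the row $(\ln X_{tc})_c$ minus its mean.

A *$d$-dimensional embedding* is a score matrix $Z_{tc}=b_t+\langle\mathbf v_t,\mathbf u_c\rangle$, with vectors of dimension at most $d$. Without changing $Z$, we center and whiten the $\mathbf u_c$ and drop redundant dimensions. Then $\|\sum_ta_t\mathbf v_t\|$ is the standard deviation of the row $\sum_ta_tZ_t$. The training objective is

$$\mathcal L(Z):=\sum_{t,c}\mu_t\nu_c\,L_t(Z_{tc},X_{tc}),$$

where $L_t(z,x)$ is convex and differentiable in $z$ (Table 1).

| method | $L_t(z,x)$ |
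|---|---|
| SVD of the $\mathbf w_t$ | $\frac12(z-\ln x)^2$ |
| GloVe [16], without context bias | $\frac12f(x)(z-\ln x)^2$ |
| SGNS [12], with $k$ negative samples | $x\ln(1+e^{-z})+k\ln(1+e^z)$ |
| limit of SGNS as $k\to\infty$ [18] | $e^z-xz$ |

**Table 1** Loss functions. In the last two rows, $\nu$ is the noise distribution and $x$ stands for $\Pr(c|t)/\nu_c$.

Our goal is to bound, for suitable weights $\lambda$,

$$\mathrm{Err}(\lambda):=\sum_{p}\mu_p\Big\|\mathbf v_p-\sum_{i=1}^\ell\lambda_{p,i}\mathbf v_{s_i}\Big\|^2 .$$

For a family $f=(f_t)_{t\in T}$ of vectors in a Hilbert space, such as the rows of a matrix, we write

$$\|f\|^2:=\sum_t\mu_t\|f_t\|^2,\qquad \|f\|_{[d]}^2:=\max_P\sum_t\mu_t\|Pf_t\|^2,$$

where $P$ ranges over orthogonal projections of rank at most $d$. Both are norms, and $\langle f,f'\rangle$ denotes the inner product of the first. Let $\mathrm{top}_d$ denote the sum of the $d$ largest eigenvalues. By Ky Fan's principle, $\|f\|_{[d]}^2=\mathrm{top}_d\,\Gamma(f)$, where $\Gamma(f)_{tt'}:=\sqrt{\mu_t\mu_{t'}}\langle f_t,f_{t'}\rangle$.

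If all $|\lambda_{p,i}|\le\Lambda$, the Cauchy–Schwarz inequality gives

$$\sum_p\mu_p\Big\|\sum_i\lambda_{p,i}f_{s_i}\Big\|^2\le\ell^2\Lambda^2\sum_s\mu_s\|f_s\|^2, \tag{1}$$

and therefore

$$\sum_p\mu_p\Big\|f_p-\sum_i\lambda_{p,i}f_{s_i}\Big\|^2\le(1+\ell^2\Lambda^2)\|f\|^2. \tag{2}$$

### 2.1 Local Composition Laws

Fix arbitrary unit vectors $x_s\in\mathbb R^r$, and let $H_t$ be the span of the $x_s$ with $s$ in $t$. The columns $(y_c,(X_{tc})_t)$ are independent copies of a random element $(y,(X_t)_t)$, where $y\in\mathbb R^r$ has mean zero. We call the family $(X_t)$ *local* if:

- **(L1)** The conditional distribution of $X_t$ given $y$ depends only on the affinities $\langle x_s,y\rangle$ of the words in $t$.
- **(L2)** If $t$ and $t'$ have no common word, then $X_t$ and $X_{t'}$ are conditionally independent given $y$.

Let $\mathbb S$ be the space of symmetric $r\times r$ matrices, with the Frobenius inner product. Let $\mathbb S_t$ be the subspace of matrices with range in $H_t$, and $\Pi_t$ the orthogonal projection onto it. Thus $\mathbb S_t$ describes the quadratic forms in the affinities of $t$, and $\dim\mathbb S_t\le\ell^2$. We define

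$$Q:=\sum_p\mu_p\Pi_p,\qquad q(d):=\mathrm{top}_d\,Q .$$

These depend on the word vectors and the weighted list of phrases, but not on the composition laws.

We will study local families $(g_t)$ that have no affine part:

$$E[g_t]=0,\qquad E[g_t\langle x,y\rangle]=0\quad\text{for all }x\in H_t. \tag{3}$$

Such a family is *$\sigma$-regular* if $E[g_t^4]\le\sigma^4$ for all $t$, and one of the following holds:

- **(R1)** $y$ is standard Gaussian.
- **(R2)** $d\ge r$; the Poincaré inequality $\mathrm{Var}f(y)\le E\|\nabla f(y)\|^2$ holds for all $C^1$ functions $f$; and each $\bar g_t(y):=E[g_t|y]$ is a $C^2$ function of the affinities of $t$, with $E\|\nabla^2\bar g_t\|_F^2\le\sigma^2$.

The following theorem, proven in Appendix A, limits how much of such a family any $d$-dimensional subspace can retain.

**Theorem 1.** *Let $(g_t)$ be a local, $\sigma$-regular family satisfying (3), and let $G$ be a $T\times C$ matrix whose columns are independent copies of it. Then*

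$$E\|G\|_{[d]}^2\le\Delta_d:=\sigma^2\Big(5\ell^2q(d)+2\sqrt{d/n}\Big).$$

### 2.2 Main Result

An *affine fit* of the target $t$ is a function $z_t^*(y)=b_t^*+\langle\theta_t,y\rangle$, with $\theta_t\in H_t$, whose residual

$$g_t:=\partial_zL_t(z_t^*(y),X_t)$$

satisfies (3). These equations are the first-order conditions for minimizing the expected loss over affine functions of the affinities. For SVD, the fit is the linear regression of $\ln X_t$. If $(X_t)$ is local, so is $(g_t)$.

For a word $s$, the vector $\theta_s$ is a multiple of $x_s$. If none of these multiples is zero, there are weights such that

$$\theta_p=\sum_i\lambda_{p,i}\theta_{s_i}. \tag{4}$$

Put $Z^*_{tc}:=z_t^*(y_c)$. This is an $r$-dimensional embedding, and it is exactly additive: each row $Z_p^*-\sum_i\lambda_{p,i}Z^*_{s_i}$ is constant.

**Theorem 2.** *Let $(X_t)$ be local. Suppose that affine fits exist, that their residuals are $\sigma$-regular, and that (4) holds with $|\lambda_{p,i}|\le\Lambda$. Then there is a random variable $\eta$, with $E\eta^2\le3\Delta_d$, for which the following hold.*

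*(i) For the SVD loss, let $\mathbf v_t=P\mathbf w_t$, where $P$ is any orthogonal projection of rank at most $d$, possibly depending on the data. Then*

$$\mathrm{Err}(\lambda)\le(1+\ell^2\Lambda^2)\,\eta^2 .$$

*(ii) Let $d\ge r$, and let $Z$ be any $d$-dimensional embedding with $\mathcal L(Z)\le\mathcal L(Z^*)+\varepsilon$. If each $L_t(\cdot,X_{tc})$ is $\gamma$-strongly convex, then*

$$\|Z-Z^*\|^2\le\frac{4\eta^2}{\gamma^2}+\frac{4\varepsilon}{\gamma},\qquad \mathrm{Err}(\lambda)\le(1+\ell^2\Lambda^2)\|Z-Z^*\|^2 .$$

*(iii) Let $d$ and $Z$ be as in (ii), but assume $\gamma$-strong convexity only for $|z|\le M+1$. If $\|Z\|,\|Z^*\|\le B$, then*

$$\sum_{t,c}\mu_t\nu_c|Z_{tc}-Z^*_{tc}|\le\frac{2B^2}{M}+\sqrt{2\delta}+\delta,\qquad\delta:=\frac{2(2B\eta+\varepsilon)}{\gamma}.$$

*Proof.* Let $G_{tc}:=\partial_zL_t(Z^*_{tc},X_{tc})$ and $\eta:=\|G\|_{[3d]}$. Since $\eta^2\le3\|G\|_{[d]}^2$, Theorem 1 gives $E\eta^2\le3\Delta_d$.

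For (i), we have $\ln X=Z^*-G$. Centering followed by $P$ is a contraction $P'$ of rank at most $d$, so $\sum_t\mu_t\|P'G_t\|^2\le\eta^2$. The contribution of $Z^*$ to the error vanishes by (4). Now apply (2) to the family $(P'G_t)$.

For (ii) and (iii), put $U:=Z-Z^*$, and let

$$\mathcal D:=\mathcal L(Z)-\mathcal L(Z^*)-\langle G,U\rangle$$

be the weighted sum of the entrywise Bregman divergences. The rows of $U$ span at most $d+r+1\le3d$ dimensions. Projecting the rows of $G$ onto that span gives $|\langle G,U\rangle|\le\eta\|U\|$. Hence

$$\mathcal D\le\eta\|U\|+\varepsilon. \tag{5}$$

In (ii), we have $\mathcal D\ge\frac\gamma2\|U\|^2$ and $\eta\|U\|\le\frac\gamma4\|U\|^2+\eta^2/\gamma$, which give the first bound. Also, $\|\mathbf v_p-\sum_i\lambda_{p,i}\mathbf v_{s_i}\|$ is the standard deviation of $U_p-\sum_i\lambda_{p,i}U_{s_i}$, so (2) gives the second.

In (iii), the entries with $|Z^*_{tc}|>M$ have total weight at most $B^2/M^2$. Since $\|U\|\le2B$, they contribute at most $2B^2/M$. On every other entry, the divergence is at least $\frac\gamma2\min(U_{tc}^2,|U_{tc}|)$. By (5), the weighted sum of these minima is at most $\delta$. The entries with $|U_{tc}|>1$ therefore contribute at most $\delta$. The rest contribute at most $\sqrt{2\delta}$, because the total weight is 2. ∎

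**(A1)** Fix $\ell,\sigma,\Lambda$ and $\gamma$. If $q(d)\to0$ and $d=o(n)$, the error tends to zero in (i), and also in (ii) for every minimizer of the loss. In (ii), this does not happen because the vectors shrink: $\|\mathbf v_t\|$ is within $\|Z_t-Z_t^*\|$ of the empirical standard deviation of $\langle\theta_t,y\rangle$. In (i), the projection may be fitted to the words alone, so the bound covers phrases unseen in training. Neither part requires strong collocations.

**(A2)** The curvature of both skip-gram losses is bounded below on every bounded interval of $z$. For fixed $B$ and $k$, we can let $\Delta_d,\varepsilon\to0$ in (iii), and then let $M\to\infty$. The trained scores thus approach the exactly additive scores $Z^*$ in mean absolute value, in probability.

## 3. Dimension Reduction

In this section, we determine how large $d$ can be. We first show that $q(d)$ is the right quantity for each individual arrangement of word vectors. The proofs are in Appendix B.

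**Theorem 3.** *Fix any word vectors, phrases and weights $\mu$. Let $\Lambda\ge1$ and $d\ge3(1+\ell\Lambda)^2r$. For Gaussian contexts, uniform $\nu$ and the SVD loss, there is a local family that satisfies the hypotheses of Theorem 2 with $\sigma=2$, and whose rank-$d$ truncated SVD satisfies, almost surely,*

$$\liminf_{|C|\to\infty}\ \min_{|\lambda_{p,i}|\le\Lambda}\mathrm{Err}(\lambda)\ \ge\ \frac{q(d)}{3\ell^2}.$$

The logarithms of the laws in this example are quadratic. Up to factors depending on $\ell$ and $\Lambda$, no local law with the same $\sigma$ is worse.

Next, let $\mu_{\rm top}(d)$ be the total weight of the $d$ heaviest words.

**Proposition 4.** *For all word vectors,*

$$q(d)\ge\max\Big\{\mu_{\rm top}(d),\ \min\Big(1,\frac{2d}{r(r+1)}\Big)\Big\}.$$

*If the $x_s$ are independent and uniform on the unit sphere, with $r\ge2$, then for any fixed phrases and weights,*

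$$E\,q(d)\le\frac\ell r+\frac{2\ell^2d}{r^2}+2\ell^3\sqrt{\mu_{\rm top}(d)} .$$

**(B)** For such random word vectors, fixed $\ell$ and $r\to\infty$, it follows that $q(d)\to0$ in probability if and only if $d=o(r^2)$ and $\mu_{\rm top}(d)\to0$. So there is a wide range $r\le d\ll r^2$ in which an embedding has room for the words but not for their interactions. If the word weights follow Zipf's law, then $\mu_{\rm top}(d)$ is about $\ln d/\ln|V|$, which decays slowly. This is a worst-case reason to reduce the weights of frequent targets.

A deterministic example will be useful below. In the *cube lexicon*, the word vectors are all points of $\{\pm r^{-1/2}\}^r$. The phrases are all pairs with a given attainable inner product $\rho\in[0,1)$, equally weighted. In this case,

$$q(d)\le\frac{7\sqrt d}{(1-\rho)^2\,r}. \tag{6}$$

## 4. Zipf's Law and Context Overlap

Theorem 2 assumes neither the generalized Zipf's law nor context overlap. We now examine what these two properties from [18] add.

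### 4.1 Generalized Zipf's Law

We use the continuous form of the law: $\Pr(X_t\ge x)=m_t/x$ for $x\ge m_t$. Then $\ln(X_t/m_t)$ is exponential with rate one.

**Proposition 5.** *Let $y$ be standard Gaussian, let $(X_t)$ be local, and let every target follow the generalized Zipf's law. Suppose that $X_s$ is an increasing function of $\langle x_s,y\rangle$ for each word $s$. Then, for the SVD loss, the residuals are $4$-regular, and (4) holds with*

$$\Big\|\sum_i\lambda_{p,i}x_{s_i}\Big\|\le1 .$$

*Proof.* Here $\theta_t=E[y\ln X_t]$, and $\|\theta_t\|\le1$ because $\mathrm{Var}(\ln X_t)=1$. The fourth central moment of $\ln X_t$ is 9. So the $L^4$ norm of $g_t$ is at most $9^{1/4}+3^{1/4}<4$.

Let $\xi$ be standard normal, and let $\phi$ be the increasing map for which $\phi(\xi)$ is exponential with rate one. Then $\theta_s=\alpha x_s$, where $\alpha:=E[\xi\phi(\xi)]>0$. The increasing coupling maximizes the covariance of two given distributions. Hence $\langle\theta_p,e\rangle\le\alpha$ for every unit vector $e$, that is, $\|\theta_p\|\le\alpha$. Dividing (4) by $\alpha$ completes the proof. ∎

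**(C)** The logarithm is what provides the moments, since the raw frequencies have infinite mean. For orthonormal words we get $\sum_i\lambda_{p,i}^2\le1$. If $E[\ln X_p|y]$ is also symmetric, nondecreasing and nonconstant in the affinities, the weights are equal and positive. The average of the word vectors then has the correct direction.

For example, take the cube lexicon with $\rho=0$, $m_t=1$, and

$$X_p=\min(X_{s_1},X_{s_2})^2 .$$

Every target follows the generalized Zipf's law. The variables $\ln X_{s_1}$ and $\ln X_{s_2}$ are independent, and each has covariance $\frac12$ with $\ln X_p$. So, with many contexts, every weighted sum of $\mathbf w_{s_1}$ and $\mathbf w_{s_2}$ misses at least half of the squared norm of $\mathbf w_p$. After SVD with $r\le d=o(\min(r^2,n))$, the fraction missed tends to zero, by Theorem 2 and (6).

### 4.2 The Loss Function of SGNS

Context overlap means that the contexts of a word are pooled from the phrases containing it:

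$$X_s=\sum_{p\ni s}\pi_{sp}X_p,\qquad\pi_{sp}:=\frac{\mu_p}{\ell\mu_s}. \tag{7}$$

Word rows defined in this way need not be local. For the limiting SGNS loss we can nevertheless treat them exactly. The following is proven in Appendix C.

**Theorem 6.** *Let $y$ be standard Gaussian, $L_t(z,x)=e^z-xz$, and $d\ge r$. Define the word rows by (7), and assume:*

- *The phrases are local and share one law, symmetric in the affinities, with $X_p\ge0$, $EX_p=1$ and $EX_p^4\le K^4$.*
- *Any two words in a phrase have the same inner product $\rho\in[0,1)$.*
- *For each word $s$, the vector $\sum_{p\ni s}\pi_{sp}\sum_{s'\in p}x_{s'}$ is parallel to $x_s$.*

*Then affine fits exist, and (4) holds with*

$$\lambda_{p,i}=\frac1{1+(\ell-1)\rho}.$$

*Conclusion (iii) of Theorem 2 holds with $E\eta^2\le C_K\big(\ell^2q(d)+\sqrt{d/n}\big)$, where $C_K$ depends only on $K$.*

**(D)** The cube lexicon satisfies the last two assumptions. The composition law does not appear in the weights. Orthogonal words are summed, and as the words of a phrase become more alike, the sum tends to the average.

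### 4.3 Context Overlap Alone

Finally, we drop the latent vectors and let every phrase be an idiom, with contexts unrelated to those of any other phrase. Columns are still independent and identically distributed, and all weights are uniform. The proof is in Appendix C.

**Theorem 7.** *Suppose that each word lies in exactly $D\ge2$ phrases, and that two words share at most one phrase. Let the $X_p$ be independent, with $\Pr(X_p\ge x)=1/x$ for $x\ge1$, and define the word rows by (7). Let $\mathbf v_t$ be the projection of $\mathbf w_t$ onto the span of the word vectors, which is the SVD fitted to the words with $d=|V|$. Then, almost surely as $|C|\to\infty$, the cosines below converge to positive limits, which satisfy*

$$\cos^2\Big(\mathbf w_p,\sum_{s\in p}\mathbf w_s\Big)\le\frac\ell D\quad\text{for every }p,$$

$$\frac1{|\Phi|}\sum_p\cos^2\Big(\mathbf v_p,\sum_{s\in p}\mathbf v_s\Big)\ge\frac D{D+\ell-1}.$$

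**(E)** As $D$ grows, collocations weaken, and the raw phrase vector becomes orthogonal to the sum of its words. After reduction, the two become parallel on average.

## 5. Discussion

In both of our models, an embedding can be additive although its data are far from additive. The success of vector addition is therefore not, by itself, evidence that a language composes additively.

The results have limits. Contexts are assumed independent, and Theorem 7 lets their number grow with the lexicon of targets fixed. Locality excludes phrases that respond to latent directions outside the span of their words, as in the tensor model of [7]. Our statements about SGNS need bounded scores and a fourth moment, so they do not cover an exact Zipf tail. They concern embeddings of small loss, and we do not show that training finds one. We have run no experiments. A direct test would be to measure the composition error as $d$ grows, and compare it with $q(d)$ computed from fitted word vectors.

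# Appendices

## A. Nonlinear Residuals

### A.1 A Majorization Lemma

Since $\Pi_s\preceq\Pi_p$ whenever $s$ is in $p$, we have

$$\sum_s\mu_s\Pi_s\preceq Q,\qquad\sum_{t\in T}\mu_t\Pi_t\preceq2Q. \tag{8}$$

Let $W$ be the set of the $d$ heaviest words, and let $P$ project onto the span of the matrices $x_sx_s^\top$ with $s\in W$. Then $\mathrm{tr}(P\Pi_s)=1$ for $s\in W$. So (8) gives

$$\mu_{\rm top}(d)\le\mathrm{tr}(PQ)\le q(d). \tag{9}$$

**Lemma 8.** *Let $\mathcal H$ be a Hilbert space, and let $h_t\in\mathbb S_t\otimes\mathcal H$ satisfy $\|h_t\|\le\sigma$ for all $t$. Then $\|h\|_{[d]}^2\le2\sigma^2q(d)$.*

*Proof.* Let $A$ and $K$ be positive semidefinite matrices, with the diagonal entries of $K$ equal to one. Let $\kappa$ be the $d$-th largest eigenvalue of $A$, or zero if there is none. Then $A\preceq\kappa I+(A-\kappa I)_+$. By the Schur product theorem, the entrywise product satisfies

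$$A\circ K\preceq\kappa I+(A-\kappa I)_+\circ K,$$

and the last term is positive semidefinite. Hence

$$\mathrm{top}_d(A\circ K)\le d\kappa+\mathrm{tr}(A-\kappa I)_+=\mathrm{top}_d\,A. \tag{10}$$

Choose an orthonormal basis $(a_{tj})_j$ of $\mathbb S_t$. Write $h_t=\sum_j\beta_{tj}\,a_{tj}\otimes k_{tj}$, with unit vectors $k_{tj}\in\mathcal H$ and $\sum_j\beta_{tj}^2\le\sigma^2$. For a projection $P$ of rank at most $d$, the Cauchy–Schwarz inequality gives

$$\sum_t\mu_t\|Ph_t\|^2\le\sigma^2\sum_{t,j}\mu_t\|P(a_{tj}\otimes k_{tj})\|^2\le\sigma^2\,\mathrm{top}_d(A\circ K).$$

Here $A$ and $K$ are the Gram matrices of $(\sqrt{\mu_t}\,a_{tj})$ and $(k_{tj})$. The nonzero eigenvalues of $A$ are those of $\sum_t\mu_t\Pi_t$. Now use (10) and (8). ∎

### A.2 Proof of Theorem 1

Regard the $g_t$ as vectors in $L^2$. Put $\bar g_t:=E[g_t|y]$ and $e_t:=g_t-\bar g_t$. Both have norm at most $\sigma$. Every $\bar g_t$ is orthogonal to every $e_{t'}$, so $\Gamma(g)=\Gamma(\bar g)+\Gamma(e)$ and

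$$\|g\|_{[d]}^2\le\|\bar g\|_{[d]}^2+\|e\|_{[d]}^2 .$$

*Step 1: the term $\bar g$ under (R1).* The Hermite expansion is a linear isometry from the square-integrable functions of $y$ onto $\bigoplus_{k\ge0}\mathrm{Sym}^k(\mathbb R^r)$. By (L1), it maps $\bar g_t$ into $\bigoplus_k\mathrm{Sym}^k(H_t)$. By (3), the components of degrees 0 and 1 vanish. For $k\ge2$,

$$\mathrm{Sym}^k(H_t)\subset\mathbb S_t\otimes(\mathbb R^r)^{\otimes(k-2)}.$$

So Lemma 8 applies with $\mathcal H=\bigoplus_{j\ge0}(\mathbb R^r)^{\otimes j}$, and gives $\|\bar g\|_{[d]}^2\le2\sigma^2q(d)$.

*Step 2: the term $\bar g$ under (R2).* The gradient of $\bar g_t$ lies in $H_t$, and its Hessian lies in $\mathbb S_t$. The gradient is square-integrable by the Poincaré inequality. Put

$$l_t(y):=\langle E\nabla\bar g_t,y\rangle,\qquad f_t:=\bar g_t-l_t .$$

Any linear combination $F=\sum_ta_tf_t$ has $EF=0$ and $E\nabla F=0$. Applying the Poincaré inequality to $F$, and then to its partial derivatives, gives

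$$EF^2\le E\|\nabla F\|^2\le E\Big\|\sum_ta_t\nabla^2\bar g_t\Big\|_F^2 .$$

Thus $\Gamma(f)\preceq\Gamma(h)$, where $h_t:=\nabla^2\bar g_t\in\mathbb S_t\otimes L^2$. By Lemma 8, $\|f\|_{[d]}^2\le2\sigma^2q(d)$.

By (3), $\bar g_t$ is orthogonal to $l_t$. The $l_t$ span at most $r\le d$ dimensions, so

$$\|l\|^2=-\langle f,l\rangle\le\|f\|_{[d]}\|l\| .$$

Hence $\|\bar g\|_{[d]}\le\|f\|_{[d]}+\|l\|\le2\|f\|_{[d]}$, and $\|\bar g\|_{[d]}^2\le8\sigma^2q(d)$.

*Step 3: the noise.* By (L2), $E[e_te_{t'}]=0$ when $t$ and $t'$ share no word. The targets containing a word $s$ have total weight $(\ell+1)\mu_s$. So the targets that meet $W$ contribute at most $(\ell+1)\sigma^2\mu_{\rm top}(d)$ to $\|e\|_{[d]}^2$.

Every word outside $W$ has weight at most $\mu_{\rm top}(d)/d$. On the targets that avoid $W$, the matrix $\Gamma(e)$ is similar to $(\mu_{t'}E[e_te_{t'}])_{t,t'}$. The absolute row sums of this matrix, and hence its eigenvalues, are at most $\ell(\ell+1)\sigma^2\mu_{\rm top}(d)/d$. Adding the two contributions and using (9),

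$$\|e\|_{[d]}^2\le(\ell+1)^2\sigma^2q(d).$$

Since $8+(\ell+1)^2\le5\ell^2$, we obtain $\|g\|_{[d]}^2\le5\ell^2\sigma^2q(d)$.

*Step 4: sampling.* We have $\Gamma(G)=\sum_c\nu_c\xi_c\xi_c^\top$, where the vectors $\xi_c:=(\sqrt{\mu_t}\,G_{tc})_t$ are independent. Its mean is $\Gamma(g)$. Since $\sum_t\mu_t=2$, we have $E\|\xi_c\|^4\le4\sigma^4$, and so

$$E\|\Gamma(G)-\Gamma(g)\|_F^2\le4\sigma^4/n .$$

The function $\mathrm{top}_d$ is $\sqrt d$-Lipschitz in the Frobenius norm. Therefore $E\|G\|_{[d]}^2\le\|g\|_{[d]}^2+2\sigma^2\sqrt{d/n}$. ∎

## B. The Critical Dimension

### B.1 Proof of Theorem 3

Let $P_0$ project onto $d-r$ leading eigenvectors of $Q$, or onto all of $\mathbb S$ if it has smaller dimension. Choose a unit vector $A_p\in\mathbb S_p$ that maximizes $\|P_0A_p\|$. Then $\|P_0A_p\|^2\ge\mathrm{tr}(P_0\Pi_p)/\ell^2$. Setting $A_s:=0$ for words, we get

$$\|A\|_{[d-r]}^2\ge\frac{q(d-r)}{\ell^2}\ge\frac{d-r}{d}\cdot\frac{q(d)}{\ell^2}\ge\frac{2q(d)}{3\ell^2}. \tag{11}$$

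Define

$$\ln X_s:=\langle x_s,y\rangle,\qquad \ln X_p:=\frac1\ell\sum_i\langle x_{s_i},y\rangle+\frac{y^\top A_py-\mathrm{tr}A_p}{\sqrt2}.$$

This family is local, and (4) holds with weights $1/\ell$. The quadratic terms are orthogonal to all affine functions, and their covariances are $\langle A_p,A_{p'}\rangle$. Their fourth moments equal $3+12\,\mathrm{tr}A_p^4\le15$, so $\sigma=2$ is admissible.

Let $\mathcal Y\subset\mathbb R^C$ be spanned by the $r$ centered coordinates of $(y_c)_c$. It contains every word vector $\mathbf w_s$. Let $N_t$ be the component of $\mathbf w_t$ orthogonal to $\mathcal Y$, and put $\kappa:=\|N\|_{[d-r]}^2$. By the strong law of large numbers, $\Gamma(N)\to\Gamma(A)$ as $|C|\to\infty$. In view of (11), it is enough to prove that $\mathrm{Err}(\lambda)\ge\kappa/2$ whenever all $|\lambda_{p,i}|\le\Lambda$.

Let $P$ be the projection of the truncated SVD, and put $R_t:=(I-P)\mathbf w_t$. Compare $P$ with the projection onto $\mathcal Y$ and the $d-r$ leading directions of $N$. Since $P$ is optimal,

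$$\|R\|^2\le\|N\|^2-\kappa .$$

The largest eigenvalue $\beta$ of $\Gamma(R)$ is the $(d+1)$-th eigenvalue of $\Gamma(\mathbf w)$. As $\Gamma(\mathbf w)-\Gamma(N)$ has rank at most $r$, Weyl's inequality gives $\beta\le\kappa/(d-r)$.

Put $J_p:=\sum_i\lambda_{p,i}\mathbf w_{s_i}$ and $K_p:=(I-P)J_p$, with $K_s:=0$ for words. The vectors $R_s$ and $K_p$ lie in $(I-P)\mathcal Y$, which has dimension at most $r$. Hence $\sum_s\mu_s\|R_s\|^2\le r\beta$. By (1),

$$\|K\|^2\le\ell^2\Lambda^2r\beta,\qquad|\langle R,K\rangle|\le\|R\|_{[r]}\|K\|\le\ell\Lambda r\beta .$$

Since $J_p\in\mathcal Y$, we also have $\|\mathbf w_p-J_p\|\ge\|N_p\|$. Therefore

$$\begin{aligned}\mathrm{Err}(\lambda)&=\sum_p\mu_p\big(\|\mathbf w_p-J_p\|^2-\|R_p-K_p\|^2\big)\\&\ge\|N\|^2-\|R\|^2-(2\ell\Lambda+\ell^2\Lambda^2)\,r\beta\\&\ge\kappa\Big(1-\frac{(1+\ell\Lambda)^2r}{d-r}\Big)\ge\frac\kappa2 .\qquad∎\end{aligned}$$

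### B.2 Proof of Proposition 4 and of (6)

The lower bounds follow from (9), and from $\mathrm{tr}\,Q\ge1$ and $\dim\mathbb S=r(r+1)/2$.

For the upper bound, write $Q=Q_1+Q_2$, where $Q_1$ collects the phrases that meet $W$. These have total weight at most $\ell\mu_{\rm top}(d)$, so $\mathrm{tr}\,Q_1\le\ell^3\mu_{\rm top}(d)$.

The operator $EQ_2$ commutes with conjugation by orthogonal matrices. It is therefore scalar on the multiples of $I$, and on the irreducible subspace of traceless matrices. The first scalar is at most $\ell/r$, because $\langle\Pi_pI,I\rangle=\dim H_p$. The second is at most $\ell^2/(\dim\mathbb S-1)\le2\ell^2/r^2$.

The projections of disjoint phrases are independent. A phrase that avoids $W$ meets phrases of total weight at most $\ell^2\mu_{\rm top}(d)/d$. Since $\|\Pi_p\|_F^2\le\ell^2$, it follows that

$$E\|Q_2-EQ_2\|_F^2\le\ell^4\mu_{\rm top}(d)/d .$$

Altogether,

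$$Eq(d)\le\ell^3\mu_{\rm top}(d)+\frac\ell r+\frac{2\ell^2d}{r^2}+\ell^2\sqrt{\mu_{\rm top}(d)},$$

which implies the proposition.

For (6), let $P_p$ be the projection of $\mathbb R^r$ onto $H_p$. Then

$$\Pi_p\preceq P_p\otimes P_p,\qquad P_p\preceq\frac{x_{s_1}x_{s_1}^\top+x_{s_2}x_{s_2}^\top}{1-\rho}.$$

Hence $\mathrm{tr}(\Pi_p\Pi_{p'})\le(\mathrm{tr}P_pP_{p'})^2\le4(1-\rho)^{-4}\sum_{i,j}\langle x_{s_i},x_{s'_j}\rangle^4$. For independent random phrases, each of the four terms has mean at most $3/r^2$. So $\|Q\|_F^2\le48(1-\rho)^{-4}r^{-2}$, and $q(d)\le\sqrt d\,\|Q\|_F$ gives (6). ∎

## C. Context Overlap

### C.1 Proof of Theorem 6

Put $\theta_t:=E[X_ty]$, so that $\|\theta_t\|\le K$. By (L1), $\theta_p\in H_p$. By symmetry, $a:=\langle\theta_p,x_s\rangle$ is the same for all $p$ and all $s$ in $p$. Solving these equations in $H_p$ gives

$$\theta_p=\frac a{1+(\ell-1)\rho}\sum_{s\in p}x_s .$$

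By (7), $\theta_s=\sum_{p\ni s}\pi_{sp}\theta_p$. This vector is parallel to $x_s$ by assumption, and its inner product with $x_s$ is $a$. Thus $\theta_s=ax_s$, which proves (4) with the stated weights.

The function $z_t^*:=\langle\theta_t,y\rangle-\|\theta_t\|^2/2$ satisfies $Ee^{z_t^*}=1$ and $E[e^{z_t^*}y]=\theta_t$, so it is an affine fit. Its residual is $g_t=g'_t-g''_t$, where

$$g'_t:=e^{z_t^*}-1-\langle\theta_t,y\rangle,\qquad g''_t:=X_t-1-\langle\theta_t,y\rangle .$$

Theorem 1 applies to $g'$, and to $g''$ with its word entries replaced by zero. In both cases $\sigma$ depends only on $K$.

The word rows of the sample matrix $G''$ satisfy $G''_s=\sum_{p\ni s}\pi_{sp}G''_p$. Since $\sum_{s\in p}\mu_s\pi_{sp}=\mu_p$, convexity gives

$$\sum_s\mu_s\|PG''_s\|^2\le\sum_p\mu_p\|PG''_p\|^2$$

for every projection $P$. So restoring the word rows at most doubles $\|G''\|_{[d]}^2$. The triangle inequality now gives the claimed bound for $\eta=\|G\|_{[3d]}$. The proof of Theorem 2(iii) uses locality only to bound $\eta$, so its conclusion follows. ∎

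### C.2 Proof of Theorem 7

Let $S_t:=\ln X_t-E\ln X_t$. These variables are square-integrable, and $\langle\mathbf w_t,\mathbf w_{t'}\rangle\to E[S_tS_{t'}]$ almost surely. We show below that the limiting Gram matrix of the words is invertible. So the projections converge too, and it suffices to compute in $L^2$.

For $s$ in $p$, put

$$v:=ES_s^2,\qquad h(X_p):=E[S_s|X_p],\qquad\kappa:=Eh(X_p)^2/v,\qquad a:=E[S_pS_s].$$

These do not depend on the pair $(s,p)$. Bessel's inequality gives $\kappa D\le1$. Equality would make $\ln(x_1+\dots+x_D)$ almost everywhere a sum of functions of single variables. Its mixed second differences are nonzero, so $\kappa D<1$. Both $S_p$ and $h(X_p)$ are strictly increasing in $X_p$, so $a>0$. Also, $a^2\le\kappa v\,ES_p^2$.

Let $b_p\in\{0,1\}^V$ be the indicator vector of $p$, and put $M:=\sum_pb_pb_p^\top$. Two words sharing a phrase $p$ are conditionally independent given $X_p$, so their covariance is $\kappa v$. Other pairs of words are independent. Hence the Gram matrix of the words is $vA$, where

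$$A:=(1-\kappa D)I+\kappa M\succ0 .$$

The sum $\sum_{s\in p}S_s$ has squared norm $v\ell(1+(\ell-1)\kappa)$. Its inner product with $S_p$ is $\ell a$, both before and after projection. Before projection, the squared cosine is therefore at most $\ell\kappa\le\ell/D$.

The covariances of $S_p$ with the words form the vector $ab_p$. So the projection of $S_p$ has squared norm $a^2b_p^\top A^{-1}b_p/v$, and the squared cosine after projection is

$$\frac{\ell}{(1+(\ell-1)\kappa)\;b_p^\top A^{-1}b_p}. \tag{12}$$

The eigenvalues $\beta_j\ge0$ of $M$ have mean $D$, and the function $\beta\mapsto\beta/(1-\kappa D+\kappa\beta)$ is concave. Thus

$$\sum_pb_p^\top A^{-1}b_p=\sum_j\frac{\beta_j}{1-\kappa D+\kappa\beta_j}\le|V|D=\ell|\Phi| .$$

By convexity of $1/x$, the mean of (12) over phrases is at least $1/(1+(\ell-1)\kappa)\ge D/(D+\ell-1)$. ∎
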